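# A short proof that valid inequalities are multi-branch split cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dash, Dobbs, Günlük, Nowicki and Świrszcz proved that every facet-defining inequality of a rational mixed-integer set with $n$ integer variables is a $t$-branch split cut, where $t$ depends only on $n$. We give a short proof of their theorem, including their bound on $t$. It applies to every valid inequality of a mixed-integer set, bounded or not, whose constraint matrix is rational. It uses no maximal lattice-free sets and does not assume the flatness theorem, which we obtain from a brief induction on lattice slices.

## 1 Introduction

The points of a linear relaxation that violate a valid inequality form a convex set with no mixed-integer point. If $t$ split sets cover this set, the inequality is a $t$-branch split cut in the sense of Li and Richard [10]. Chen, Küçükyavuz and Sen [5] showed that for bounded problems some finite $t$ suffices, with $t$ depending on the data. Dash, Dobbs, Günlük, Nowicki and Świrszcz [6] proved that, for any rational problem, every facet-defining inequality is a $t$-branch split cut with

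$$t=\prod_{k=1}^n\bigl(2+\lceil f(k)\rceil\bigr).$$

Here $n$ is the number of integer variables and $f(k)$ is the flatness constant in dimension $k$, defined in Section 3.

The proof in [6] rests on three outside results. Khinchine's flatness theorem [8] supplies a direction in which to slice a bounded lattice-free set. A theorem of Jörg [7] places the projection of the cut-off set in the interior of a rational lattice-free polyhedron. The structure theorem for maximal lattice-free convex sets [11, 2] (see also [1]) then reduces the unbounded case to the bounded one.

We prove the theorem without citing any of the three, using two observations.

- A thin direction of the *middle* lattice slice of a convex set can be tilted into a thin real direction of the whole set. Rounding the tilt proves flatness by induction (Lemma 1).
- If the integer variables are unbounded on the cut-off set, then after a change of basis one of them can be declared continuous. The same is true on a lattice slice. One induction on the number of integer variables therefore handles both cases (Lemma 2).

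Several ingredients come from earlier work. The covering formulation and the slicing count in the bounded case are those of [6], which follows Lenstra [9]. A similar recursion bounds the size of pure-integer branch-and-bound proofs in [3]. The rounding step in Lemma 1 is the exchange step of basis reduction, which Lovász and Scarf [12] applied to width functions of convex bodies. Eliminating recession directions is a familiar device in the pure integer setting; see [4, Lemma 1] for a recent instance.

Section 2 fixes notation, Sections 3 and 4 prove the two lemmas, and Section 5 proves the theorem. Section 6 comments on the size of $t$.

## 2 Valid inequalities and split sets

Let $n\ge1$ and $l\ge 0$. For rational matrices $A,G$ and a real vector $b$, put

$$P^{LP}=\{(x,y)\in\mathbb R^n\times\mathbb R^l: Ax+Gy\ge b\},\qquad P=P^{LP}\cap(\mathbb Z^n\times\mathbb R^l).$$

A subset of $\mathbb R^n\times\mathbb R^l$ is *strictly lattice-free* if it misses $\mathbb Z^n\times\mathbb R^l$. A *split set* is a set

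$$S(\pi,\gamma)=\{(x,y):\gamma<\pi^Tx<\gamma+1\},\qquad \pi\in\mathbb Z^n\setminus\{0\},\ \gamma\in\mathbb Z.$$

An inequality is a *$t$-branch split cut* if it is valid for $P^{LP}\setminus(S_1\cup\dots\cup S_t)$ for some split sets $S_1,\dots,S_t$, not necessarily distinct. Equivalently, at most $t$ split sets cover the points of $P^{LP}$ that violate it.

We use only the following two textbook facts [13].

**(a)** A nonempty polyhedron $\{z:Mz\ge u\}$ is the sum of a polytope and the cone $\{r:Mr\ge0\}$. A cone is generated by finitely many rational vectors if and only if it is defined by finitely many rational homogeneous inequalities. Such a cone is called *rational*.

**(b)** A primitive integer vector, meaning one whose entries have greatest common divisor 1, is the last column of some unimodular matrix and the last row of its transpose.

A unimodular substitution $x\mapsto Ux$ preserves $\mathbb Z^n$ and permutes the split sets. By (b), it can turn a given primitive vector into $e_n$, or a given primitive linear form into $x_n$.

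## 3 Lattice width

For a nonempty bounded set $B\subseteq\mathbb R^n$, let

$$w(B,\pi)=\sup_{x\in B}\pi^Tx-\inf_{x\in B}\pi^Tx,\qquad w(B)=\inf_{\pi\in\mathbb Z^n\setminus\{0\}}w(B,\pi).$$

The *lattice width* $w(B)$ is invariant under unimodular substitutions, and the infimum may be restricted to primitive $\pi$. The *flatness constant* $f(n)$ is the supremum of $w(B)$ over all nonempty, bounded, strictly lattice-free convex sets $B\subseteq \mathbb R^n$. It is thus the least function for which the flatness theorem holds. We first show that it is finite.

**Lemma 1.** *For every $n\ge 1$ we have $f(n)\le 8^{n-1}$.*

*Proof.* An interval containing no integer has length at most 1, so $f(1)\le1$. Let $n\ge2$, and suppose that some $B$ as above has $w(B)>8^{n-1}$. After a unimodular substitution we may assume that $W=w(B,e_n)$ satisfies

$$8^{n-1}<W<\tfrac87\,w(B).$$

Let $j$ be an integer nearest to the midpoint of the range of $x_n$ on $B$. As $W/2-1/2>W/3$, there are $p,q\in B$ with

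$$p_n<j-W/3,\qquad q_n>j+W/3.$$

Write $x=(x',x_n)$. The slice $B_j=\{x\in B:x_n=j\}$ is nonempty, bounded, convex and strictly lattice-free. By induction, there is $\sigma\in\mathbb Z^{n-1}\setminus\{0\}$ such that the range of $\sigma^Tx'$ on $B_j$ has length less than $W/8$. Since $p_n\ne q_n$, we can choose real numbers $\lambda,\mu$ so that

$$g(x)=\sigma^Tx'+\lambda x_n+\mu$$

vanishes at $p$ and at $q$. The interval $I=g(B_j)$ has length less than $W/8$. It contains $0$, because the segment $[p,q]$ meets $B_j$.

We claim that $g(B)\subseteq 3I$. Take $x\in B$ with $x_n\ge j$. Then $\theta x+(1-\theta)p\in B_j$ for

$$\theta=\frac{j-p_n}{x_n-p_n}\in\bigl[\tfrac13,1\bigr].$$

Hence $I$ contains $\theta g(x)$. It also contains $0$, so it contains $g(x)/3$. If $x_n\le j$, the same argument applies with $q$ in place of $p$. This proves the claim.

Now let $k$ be an integer nearest to $\lambda$. The integer vector $\pi=(\sigma,k)$ is nonzero, and $\pi^Tx=g(x)-\mu+(k-\lambda)x_n$. Therefore

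$$w(B,\pi)\le\tfrac38W+\tfrac12W=\tfrac78W<w(B),$$

a contradiction. ∎

## 4 Covering lattice-free sets with split sets

Call $V\subseteq\mathbb R^n\times\mathbb R^l$ a *cell* if it is the solution set of a finite real system $Mz\ge u,\ M'z>u'$ for which the cone

$$C=\{r:Mr\ge0,\ M'r\ge0\}$$

is rational. Note that $V+C\subseteq V$. A cell remains a cell after a unimodular substitution, and also after adding an equation $x_n=j$. Put

$$h(n)=\prod_{k=1}^n\bigl(2+\lfloor f(k)\rfloor\bigr),$$

which is finite by Lemma 1.

**Lemma 2.** *For all $n\ge1$ and $l\ge0$, every strictly lattice-free cell $V\subseteq\mathbb R^n\times\mathbb R^l$ is covered by at most $h(n)-1$ split sets.*

*Proof.* We use induction on $n$, for all $l$ simultaneously. We may assume $V\neq\emptyset$. The projection $B$ of $V$ onto the $x$-space is convex and contains no integer point. If $n=1$, then $B$ lies between two consecutive integers, so one split set suffices.

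Let $n\ge2$. By regarding $x_n$ as a continuous variable, we can state the induction hypothesis as follows.

> $(*)$ A cell with no point satisfying $x_1,\dots,x_{n-1}\in\mathbb Z$ is covered by at most $h(n-1)-1$ split sets.

*Bounded case.* Suppose that $B$ is bounded, and let $m=\lfloor f(n)\rfloor+1$. Then $w(B)<m$, so after a unimodular substitution the range of $x_n$ on $V$ is an interval of length less than $m$. This interval contains at most $m$ integers. Hence at most $m+1$ split sets $S(e_n,\gamma)$ cover the points of $V$ with $x_n\notin\mathbb Z$.

The remaining points lie in at most $m$ cells $V\cap\{x_n=j\}$ with $j\in\mathbb Z$, and $(*)$ applies to each of them. Since $h(n-1)\ge2$, the number of split sets used is at most

$$m+1+m\bigl(h(n-1)-1\bigr)=m\,h(n-1)+1\le(m+1)\,h(n-1)-1=h(n)-1.$$

*Unbounded case.* Suppose that $B$ is unbounded. Apply (a) to the polyhedron $\{z:Mz\ge u,\ M'z\ge u'\}$, which contains $V$. It shows that some rational generator $r$ of $C$ has a nonzero $x$-part. After positive scaling and a unimodular substitution, this $x$-part is $e_n$.

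If a point of $V$ had $x_1,\dots,x_{n-1}\in\mathbb Z$, adding a suitable nonnegative multiple of $r$ would give a point of $V$ with $x\in\mathbb Z^n$. There is no such point, so $(*)$ applies to $V$ itself. ∎

## 5 Valid inequalities are multi-branch split cuts

**Theorem 3.** *Let $P\subseteq\mathbb Z^n\times\mathbb R^l$ be defined as in Section 2, with $A$ and $G$ rational. Every linear inequality valid for $P$ is an $(h(n)-1)$-branch split cut. In particular, every facet-defining inequality of $\operatorname{conv}(P)$ is a $t$-branch split cut for $t=\prod_{k=1}^n(2+\lceil f(k)\rceil)$.*

*Proof.* If $P=\emptyset$, then $P^{LP}$ is a strictly lattice-free cell, and Lemma 2 covers all of it.

Otherwise, fix $z^0\in P$ and a valid inequality $c^Tz\ge\delta$, where $z=(x,y)$. The set

$$V=\{z\in P^{LP}:c^Tz<\delta\}$$

is strictly lattice-free. By Lemma 2, it suffices to check that $V$ is a cell. This is immediate when $c$ is rational.

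For general $c$, let $r^1,\dots,r^s$ be integer generators of the cone $R=\{(x,y):Ax+Gy\ge0\}$. The points $z^0+kr^i$ with $k\in\mathbb Z_+$ belong to $P$, so $c^Tr^i\ge0$ for each $i$. The cone of the system defining $V$ is $\{r\in R:c^Tr\le0\}$. It is therefore generated by those $r^i$ with $c^Tr^i=0$, and so it is rational. ∎

The rationality assumption cannot be dropped. The ray $\{(s,\sqrt2\,s):s\ge1\}$ contains no point of $\mathbb Z^2$. Each split set meets it in a bounded set, so no finite family of split sets covers it.

## 6 How large is $t$?

Lemma 1 is used only to show that $f$ is finite. On its own it gives $h(n)\le\prod_{k=1}^n(2+8^{k-1})$. Nothing is lost through its crude constant, because Theorem 3 is stated in terms of the true flatness constant and any sharper estimate can be substituted.

For example, a recent preprint of Wang and Xue [14] shows that a full-dimensional convex body in $\mathbb R^k$ with no interior integer point has lattice width at most $2k/(k+1)^{1/k}$. Bounded sets of lower dimension have lattice width $0$, by Dirichlet's approximation theorem. Their estimate thus gives $f(k)<2k$, and hence $h(n)\le3\cdot5\cdots(2n+1)$.

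In the other direction, [6] constructs, for each $n\ge3$, a rational mixed-integer set in $\mathbb Z^n\times\mathbb R$ with a facet-defining inequality that is not a $3\cdot2^{n-2}$-branch split cut. That lower bound is a separate result, which we neither use nor reprove.
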